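# What Lies Between the Bounds? Identified Sets of Non-Additive Random-Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random-utility model, the utility vectors that rationalize given market shares form a lattice, and matching algorithms compute its two extreme points. We ask what can lie between them. For models with continuous, strictly increasing utilities and no indifference, the nonempty identified sets are exactly the closed connected sublattices of Euclidean space. Linear utilities already produce every compact one as a projection, if auxiliary brands are allowed. When utilities have full range, sharp bounds on any linear function of the utility vector can be approximated to order $\eta$ with $O(1/\eta)$ demand inversions per brand and one minimum cut. Exact answers are harder. In a multi-segment pure characteristics model, deciding whether the quality difference between two brands is point-identified takes polynomial time if the model is additive, and is coNP-complete once a single coefficient is non-additive. Adding logit errors makes demand invertible, but it is then NP-hard to decide whether the ranking of two brands changes as the normalization varies over an interval.

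*Keywords:* random utility models, demand inversion, two-sided matching, partial identification, lattices, computational complexity

*JEL Classification:* C35, C63, C78

## 1. Introduction

In a random-utility model, a consumer with shock $\varepsilon\sim P$ buys the brand $j\in\mathcal J_0=\{0,1,\dots,J\}$ that maximizes $\mathcal U_{\varepsilon j}(\delta_j)$. Here $\delta_j$ is the systematic utility, or quality, of brand $j$. The model is *additive* if $\mathcal U_{\varepsilon j}(\delta_j)=\delta_j+\varepsilon_j$. Market shares are given by the demand map

$$\sigma_j(\delta)=P\big(\mathcal U_{\varepsilon j}(\delta_j)\ge \mathcal U_{\varepsilon k}(\delta_k)\ \text{for all }k\big).$$

Given observed shares $s$, *demand inversion* seeks the identified set

$$L=\{\delta:\ \sigma(\delta)=s,\ \delta_0=0\}.$$

Bonnet, Galichon, Hsieh, O'Hara and Shum (2021), hereafter BGHOS, show that $L$ is the set of equilibrium payoffs of a two-sided matching market. They prove that it is a lattice, and they use matching algorithms to find its least and greatest elements, $\delta^{\min}$ and $\delta^{\max}$.

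These two vectors bound every increasing function of $\delta$. Many quantities of interest are not increasing, such as the difference $\delta_1-\delta_2$ or the price coefficient in a regression of $\delta$ on product characteristics. Their range depends on the whole set $L$. In an additive model, $L$ is a polytope. For non-additive models, BGHOS remark that it is connected and need not be convex. This paper asks which sets can occur, and what it takes to extract such quantities from them.

### 1.1. Contribution

1. **Characterization of the identified sets.** Under the two basic assumptions of BGHOS, a nonempty set is an identified set if and only if it is a closed connected sublattice (Theorem 1). Curvature of utility is not needed for this variety. Every compact connected sublattice is a projection of the identified set of a model with linear utilities and random slopes (Theorem 2).

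2. **Computation of sharp bounds.** If utilities have full range, $L$ is determined by the lower bounds obtained under different normalizations. A grid of such bounds and one minimum cut give a point of $L$ that nearly maximizes any given linear function (Theorem 3).

3. **Limits of computation.** In a multi-segment pure characteristics model, one non-additive coefficient makes it NP-complete to decide whether the data allow $\delta_1>\delta_2$, and coNP-complete to decide whether $\delta_1-\delta_2$ is point-identified. Both questions stay hard when $\delta^{\min}$ and $\delta^{\max}$ are known, and both are easy in the additive case (Theorem 4). With logit errors, the difficulty reappears as dependence on the normalization (Theorem 5).

### 1.2. Related literature

**Demand inversion literature.** Berry, Gandhi and Haile (2013) give conditions under which $L$ has at most one point. For additive models, Chiong, Galichon and Shum (2016) describe $L$ by convex duality. BGHOS leave open the estimation of structural parameters when $L$ is not a point. Theorem 3 addresses the computational part of that question for parameters that enter linearly.

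**Two-sided matching literature.** Demange and Gale (1985) prove the lattice property for finite markets with imperfectly transferable utility. Alaei, Jain and Malekian (2016) exhibit a continuum of equilibria between the extremes. Arunachaleswaran, Barman and Rathi (2019) describe the piecewise-linear case as a non-convex union of polytopes. Converse results are known in other settings. Quint (1991) characterizes the cores of transferable-utility assignment games. Blair (1984) realizes every finite distributive lattice by stable marriages, and En and Faenza (2025) realize every finite lattice with substitutable choice functions. Those two results hold up to order isomorphism. Theorem 1 prescribes the set of payoffs itself, with the number of brands and their shares fixed in advance.

**Computational literature.** Work on non-quasilinear markets has concentrated on finding one equilibrium, usually an extreme one; see Aziz (2026, Appendix E) for a polynomial query bound. Balkanski, En and Faenza (2024) show that one non-quasilinear buyer can make this task NP-hard when buyers demand bundles. In Theorem 4, demand is for single units and the extreme equilibria are given.

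Our proofs borrow three ideas. Sublattices are described by constraints on pairs of coordinates, as in Topkis (1976). Optimization over a finite lattice is reduced to a minimum cut, as in Irving, Leather and Gusfield (1987) and Hochbaum and Naor (1994). The hardness construction adapts the network of Zadeh (1973), two copies of which were used by Disser and Skutella (2019) to encode Partition in the run of a flow algorithm.

### 1.3. Organization

Section 2 sets out the framework. Section 3 characterizes the identified sets, Section 4 gives the algorithm, and Section 5 gives the hardness results. Section 6 concludes. Proofs are in the appendix.

## 2. The framework

### 2.1. Basic assumptions

We maintain the two assumptions of BGHOS, reading monotonicity in the strict sense.

**Assumption 1 (Regularity).** $\mathcal U_{\varepsilon j}(x)$ is measurable in $\varepsilon$, and is continuous and strictly increasing in $x\in\mathbb R$.

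**Assumption 2 (No indifference).** $P(\mathcal U_{\varepsilon j}(x)=\mathcal U_{\varepsilon k}(y))=0$ for all $j\ne k$ and all $x,y\in\mathbb R$.

Under these assumptions, $\sigma$ is continuous by dominated convergence, and its components sum to one. Each $\sigma_j$ is nondecreasing in $\delta_j$ and nonincreasing in the other coordinates. Observed shares satisfy $s_j>0$ and $\sum_j s_j=1$. A third assumption is used only where stated.

**Assumption 3 (Full range).** Each $\mathcal U_{\varepsilon j}$ maps $\mathbb R$ onto $\mathbb R$.

We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. A *sublattice* is a set closed under both. A nonempty compact sublattice has a least and a greatest element.

### 2.2. Normalization

Let $\Lambda=\{\delta\in\mathbb R^{\mathcal J_0}:\sigma(\delta)=s\}$ be the set of solutions before normalization. The identified set $L$ is its slice at $\delta_0=0$, which we also view as a subset of $\mathbb R^J$.

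In an additive model, $\Lambda$ is invariant under adding a constant to all coordinates. The sharp bounds on $\delta_1-\delta_2$ are then the lattice bounds on $\delta_1$ under the normalization $\delta_2=0$. Without additivity, different slices of $\Lambda$ carry different information.

### 2.3. Examples

**Example 2.1 (Linear utilities).** A model is *linear* if $\mathcal U_{\varepsilon j}(x)=\alpha_{\varepsilon j}x+\beta_{\varepsilon j}$ with $\alpha_{\varepsilon j}>0$. Such a model departs from additivity only in that a consumer may value quality more in one brand than in another.

**Example 2.2 (Segment models).** Consumers fall into finitely many segments of equal mass. In segment $g$,

$$\mathcal U_{\varepsilon j}(\delta_j)=\alpha_{gj}\delta_j+\beta_{gj}-\nu p_{gj},\qquad \nu\sim U[0,1].$$

Here $\alpha_{gj}>0$, and the prices $p_{gj}$ are distinct within each segment. Assumptions 1–3 hold. This is a variant of the multi-segment pure characteristics model in Section 5.2 of BGHOS. We call it additive if every $\alpha_{gj}$ equals one.

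## 3. Characterization of the identified sets

### 3.1. The Characterization Theorem

Let $C_j(\delta)$ be the *clientele* of brand $j$, meaning the set of consumers who buy it at $\delta$. For a set $B$ of brands, let $C_B=\bigcup_{j\in B}C_j$.

BGHOS (Section 3.1) describe the points of $L$ as different payoffs supporting one allocation. That is so in additive models, but not in general: in the models built for Theorem 4, consumers change brands along $L$. What remains true is the following version of the decomposition lemma of Demange and Gale (1985).

**Lemma 1.** *Under Assumptions 1 and 2, let $\delta,\delta'\in\Lambda$, and put $B^+=\{j:\delta_j>\delta_j'\}$ and $B^-=\{j:\delta_j<\delta'_j\}$. Up to null sets,*

$$C_{B^+}(\delta)=C_{B^+}(\delta'),\qquad C_{B^-}(\delta)=C_{B^-}(\delta'),$$

*and $C_j(\delta)=C_j(\delta')$ whenever $\delta_j=\delta_j'$.*

Thus, on $\Lambda$, a brand's own quality determines its clientele. We can now state the main result.

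**Theorem 1 (Characterization theorem).** *Fix positive shares $s$ on $\mathcal J_0$ and a nonempty set $K\subseteq\mathbb R^J$. The following are equivalent:*

*(i) $K$ is the identified set at $s$ of a model satisfying Assumptions 1 and 2;*

*(ii) $K$ is a closed connected sublattice.*

*For such a set, the model can be chosen to satisfy Assumption 3 as well if and only if $K$ is bounded.*

For example, with $J=2$ the identified set can be a staircase, two squares touching at a corner along the diagonal, or the graph of the Cantor function.

The idea of the construction is that a closed sublattice is what remains after deleting a family of quadrants $\{\delta_j<a,\ \delta_k>b\}$. For each quadrant we introduce customers of brand $j$ who switch to $k$ only inside it. At a point outside $K$, some consumers therefore switch. Shares could still be unchanged if the switches cancel around a cycle of brands. Connectedness of $K$ rules this out.

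### 3.2. Linear utilities

The construction above uses exponential utilities. Linear utilities cannot always replace them.

To see this, suppose that a linear model with $J=2$ has $(0,0),(1,0),(1,1)\in L$. Consecutive points differ in one coordinate, so by Lemma 1 almost every consumer makes the same choice at all three. By linearity she makes that choice at $(\frac12,\frac12)$ too, and this point is in $L$. Hence $L$ is not the staircase through the three points.

The obstruction disappears when the market contains other brands.

**Theorem 2.** *A nonempty set $K\subseteq\mathbb R^J$ is the projection on brands $1,\dots,J$ of the identified set of some linear model satisfying Assumption 2, at some positive shares, if and only if it is a compact connected sublattice. It suffices to add $3J(J+1)$ brands.*

## 4. A matching-based algorithm for sharp bounds

In this section Assumptions 1–3 hold and $L$ is nonempty. For $j\ne0$ and $t\in[\delta_j^{\min},\delta_j^{\max}]$, let $\ell^j(t)$ be the least element of $\{\delta\in\Lambda:\delta_j=t\}$. This is the lower bound in the usual inversion problem, with $j$ as the reference brand and its quality normalized to $t$.

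The following procedure bounds a linear function $\omega\cdot\delta$, using a step size $\eta>0$.

**Algorithm 1.**

1. Create a node $(j,r)$ of weight $\omega_j$ for each $j\ne0$ and each integer $r\ge1$ such that $t_{jr}:=\delta_j^{\min}+r\eta\le\delta_j^{\max}$. Compute $\ell^j(t_{jr})$.
2. Draw an arc from $(j,r)$ to $(k,q)$ whenever $\ell^j_k(t_{jr})\ge t_{kq}$.
3. Among the sets of nodes that no arc leaves, find one, $S$, of maximum weight.
4. Return $\delta^S=\delta^{\min}\vee\bigvee_{(j,r)\in S}\ell^j(t_{jr})$.

Step 3 is a maximum closure problem, which is solved by one minimum cut (Picard, 1976).

**Theorem 3.** *Under Assumptions 1–3, if $L\neq\emptyset$, then the vectors $\ell^j(t)$ exist and*

$$L=\{\delta:\ \delta^{\min}\le\delta\le\delta^{\max},\ \ \delta\ge\ell^j(\delta_j)\ \text{for all }j\ne0\}.$$

*Algorithm 1 computes at most $\|\delta^{\max}-\delta^{\min}\|_1/\eta$ of these vectors. It returns a point $\delta^S\in L$ with*

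$$\omega\cdot\delta^S\ \ge\ \max_{\delta\in L}\omega\cdot\delta-\eta\|\omega\|_1 .$$

As an application, fix $P$ and a weighting matrix. Each coefficient in an instrumental-variables regression of $\delta$ on characteristics is then linear in $\delta$. Since $L$ is connected, the possible values of the coefficient form an interval. Algorithm 1, run market by market with $\omega$ and $-\omega$, approximates its endpoints.

## 5. The cost of one non-additive coefficient

### 5.1. Partially identified models

The work in Algorithm 1 grows with $1/\eta$. We now show that it cannot in general be made polynomial in $\log(1/\eta)$, unless P = NP. The input is a segment model and a share vector, with rational data written in binary. We consider two questions.

- **Ranking:** is there a $\delta\in L$ with $\delta_1>\delta_2$?
- **Difference:** is $\delta_1-\delta_2$ constant on $L$?

Fix any rational $\kappa\in(1,2)$. Call a segment model *almost additive* if one coefficient $\alpha_{gj}$ equals $\kappa$ and all the others equal one.

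**Theorem 4.** *(i) For additive segment models, Ranking and Difference are solvable in polynomial time.*

*(ii) For almost additive segment models, Ranking is NP-complete and Difference is coNP-complete. Both remain hard if $\delta^{\min}$ and $\delta^{\max}$ are supplied. Unless P = NP, no algorithm computes $\max_L(\delta_1-\delta_2)$ to within $\eta$ for these models in time polynomial in the input length and $\log(1/\eta)$.*

In the hard instances for Ranking, $L$ is a curve. Along it, the non-additive segment moves demand steadily from one brand to another. A chain of additive segments passes this displacement on, taking an absolute value at each link, so the number of oscillations doubles each time. With $4n+8$ brands, the ranking of two brands can reverse $2^{n+1}$ times between $\delta^{\min}$ and $\delta^{\max}$ (Remark A.1).

### 5.2. Invertible models

A common way to restore invertibility is to add logit errors $\tau\xi_j$ to utility, where the $\xi_j$ are independent standard Gumbel variables. Each normalization $\delta_0=t$ then yields at most one solution. BGHOS note that the choice of normalization is not innocuous in non-additive models. The next result shows that it is hard to check whether a ranking depends on that choice.

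**Theorem 5.** *The following problem is NP-hard. Given an almost additive segment model with logit errors of rational scale $\tau>0$, shares $s$, and a rational $T$, decide whether $\delta_1-\delta_2$ takes both signs on $\{\delta\in\Lambda:|\delta_0|\le T\}$.*

## 6. Concluding remarks

Beyond being a closed connected lattice, the identified set of a non-additive model obeys no general restriction. Matching algorithms can still recover it, provided they are run under many normalizations.

The hardness results have two limits. They involve quality differences that are exponentially small in the size of the model, so they concern exact answers and high precision. They also concern the population model. We do not know whether Ranking is NP-hard for a finite list of equally weighted consumers with linear utilities.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Discard the null set of consumers with a tie at $\delta$ or at $\delta'$. If a consumer buys $j\in B^+$ at $\delta'$, then for every $k\notin B^+$,

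$$\mathcal U_{\varepsilon j}(\delta_j)>\mathcal U_{\varepsilon j}(\delta'_j)\ge \mathcal U_{\varepsilon k}(\delta'_k)\ge \mathcal U_{\varepsilon k}(\delta_k).$$

So $C_{B^+}(\delta')\subseteq C_{B^+}(\delta)$. Both sets have mass $\sum_{j\in B^+}s_j$, so they agree up to a null set. Exchanging $\delta$ and $\delta'$ gives the claim for $B^-$. At both vectors, the remaining consumers buy among the brands whose quality is unchanged. Each of them therefore buys the same brand at both. ∎

### A.2. Proof of Theorem 1

We first prove an intermediate value property.

**Lemma 2.** *Under Assumptions 1 and 2, fix $j$ and let $\delta\le\delta'$ satisfy $\sigma_k(\delta)\le s_k\le\sigma_k(\delta')$ for all $k\ne j$. For each $t\in[\delta_j,\delta_j']$ there is an $x\in\Lambda$ with $\delta\le x\le\delta'$ and $x_j=t$.*

*Proof.* Consider the vectors $x\in[\delta,\delta']$ with $x_j=t$ and $\sigma_k(x)\le s_k$ for all $k\neq j$. They form a compact set containing $(t,\delta_{-j})$. Choose one that maximizes $\sum_kx_k$.

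Suppose $\sigma_k(x)<s_k$ for some $k\ne j$. Then $x_k<\delta_k'$, since otherwise $\sigma_k(x)\ge\sigma_k(\delta')$. Raising $x_k$ slightly keeps $x$ in the set, a contradiction. So $\sigma_k(x)=s_k$ for all $k\ne j$, and hence also for $k=j$. ∎

**(a) Necessity.** The set $\Lambda$ is closed because $\sigma$ is continuous. Let $\delta,\delta'\in\Lambda$. For each $j$, the vector $\delta\vee\delta'$ agrees in coordinate $j$ with one of the two and dominates it, so $\sigma_j(\delta\vee\delta')\le s_j$. Both sides sum to one, which forces equality. The argument for $\delta\wedge\delta'$ is symmetric. Thus $\Lambda$ and its slices are closed sublattices, as in BGHOS.

Suppose $L$ is the union of two disjoint nonempty closed sets $F,F'$. Take a point in each. Their meet lies in one of the sets and is comparable with the point in the other. After renaming the sets, we have $\delta\le\delta'$ with $\delta\in F$ and $\delta'\in F'$. Among pairs $(x,x')\in F\times F'$ with $\delta\le x\le x'\le\delta'$, choose one minimizing $\|x'-x\|_1$. Lemma 2 gives a point of $L$ between $x$ and $x'$ and different from both. Whichever set contains it, we obtain a closer pair. Hence $L$ is connected.

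Finally, every $\delta\in\Lambda$ satisfies

$$s_k\le P\big(\mathcal U_{\varepsilon k}(\delta_k)\ge\mathcal U_{\varepsilon j}(\delta_j)\big)\le 1-s_j\qquad (j\ne k).$$

Under Assumption 3 and with $\delta_j$ fixed, the middle term tends to $0$ as $\delta_k\to-\infty$ and to $1$ as $\delta_k\to+\infty$. So every slice of $\Lambda$ is then compact.

**(b) Sufficiency.** View $K$ as a subset of $\{\delta_0=0\}$. Let $K_j$ be the closure of its projection on coordinate $j$. Each $K_j$ is an interval, and $K_0=\{0\}$. A *quadrant from $j$ to $k$*, where $j\ne k$, is a set $\{\delta_j<a,\ \delta_k>b\}$ with $a,b$ rational. Call it *free* if it does not meet $K$.

*Step 1: separation.* Let $z_0=0$. We claim:

- (A) If $z_j\notin K_j$, then $z$ lies in a free quadrant from $0$ to $j$ or from $j$ to $0$.
- (B) If $z\notin K$, then $z$ lies in some free quadrant.

For (A), $z_j$ lies above or below the interval $K_j$. Accordingly use $\{\delta_0<1,\ \delta_j>b\}$ or $\{\delta_j<a,\ \delta_0>-1\}$, with a rational threshold separating $z_j$ from $K_j$.

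For (B), suppose $z$ lies in no free quadrant, and let $\eta>0$. For all $j\ne k$ there is an $x^{jk}\in K$ with $x_j^{jk}<z_j+\eta$ and $x_k^{jk}>z_k-\eta$. By (A), such a point also exists for $j=k$. The point

$$x=\bigwedge_j\bigvee_k x^{jk}\tag{A.1}$$

belongs to $K$. For every $l$ we have $\min_jx_l^{jl}\le x_l\le\max_kx_l^{lk}$, so $|x_l-z_l|<\eta$. Since $K$ is closed, $z\in K$.

*Step 2: the model.* A mass $s_j$ of consumers has *home brand* $j$. Divide it into groups of positive mass: one captive group, and one group for each of the countably many free quadrants from $j$. Each consumer draws independently a standard exponential $\rho$ and variables $\nu_l\sim U(0,1)$, one for each brand.

In the group of the quadrant $\{\delta_j<a,\ \delta_k>b\}$, set

$$\mathcal U_{j}(x)=\nu_j+e^{\rho(x-a)},\qquad \mathcal U_k(x)=\nu_k-e^{-\rho(x-b)},\qquad \mathcal U_l(x)=-\nu_l-e^{-x}\quad(l\ne j,k).$$

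In the captive group, set $\mathcal U_j(x)=\nu_j+e^x$ and use the last formula for all $l\neq j$. Assumption 1 holds, and the additive terms $\nu_l$ give Assumption 2.

Captive consumers always buy their home brand. A consumer in a quadrant's group buys $j$ or $k$, and strictly prefers $k$ when

$$e^{\rho(\delta_j-a)}+e^{-\rho(\delta_k-b)}<\nu_k-\nu_j .$$

Outside the quadrant the left side exceeds one, so she buys $j$. Inside it, the left side tends to zero as $\rho\to\infty$, so the inequality has positive probability. In particular, everyone buys her home brand at points of $K$, and $K\subseteq L$.

*Step 3: no other solutions.* Suppose $z\in L\setminus K$. Draw an arc $j\to k$ if $z$ lies in a free quadrant from $j$ to $k$. This happens exactly when a positive mass with home brand $j$ buys $k$. Since $\sigma(z)=s$, these masses form a circulation, so every arc lies on a directed cycle.

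Take a cycle $j_1\to\dots\to j_m\to j_1$, with free quadrants $\{\delta_{j_i}<a_i,\ \delta_{j_{i+1}}>b_{i+1}\}$ containing $z$ and indices taken modulo $m$. Then $b_i<z_{j_i}<a_i$ for all $i$. If $x\in K$ and $x_{j_1}<a_1$, freeness gives $x_{j_2}\le b_2<a_2$. Continuing around the cycle gives $x_{j_1}\le b_1$. So no point of $K$ has $x_{j_1}\in(b_1,a_1)$, and $z_{j_1}\notin K_{j_1}$.

Thus every brand $j$ that touches an arc has $z_j\notin K_j$. In particular, brand $0$ touches no arc. But (B) provides an arc, and (A), applied to one of its endpoints, provides an arc touching brand $0$. This contradiction shows that $L=K$.

*Step 4: full range.* If $K\subset(-R,R)^J$, keep each utility on $[-R,R]$ and continue it linearly with slope one outside. Assumptions 1–3 hold. The new identified set meets $(-R,R)^J$ exactly in $K$, so $K$ is open and closed in it. It is connected by part (a), and therefore equals $K$. ∎

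### A.3. Proof of Theorem 2

Linear models satisfy Assumptions 1 and 3, so necessity follows from Theorem 1. Sufficiency rests on two lemmas.

Call a constraint on two coordinates *realizable* if it has the form "the first brand has share $q$," for some $q\in[0,1]$, in a two-brand linear model satisfying Assumption 2.

**Lemma 3.** *The constraint $x\le y$ is realizable. So is $y=f(t)$, whenever $f$ is nondecreasing and $2$-Lipschitz and $f(t)-t$ is bounded.*

*Proof.* With utilities $x-\nu$ and $y$, where $\nu\sim U(0,1)$, the first brand has share zero exactly when $x\le y$.

For the second constraint, draw $\theta$ with density proportional to $f'(\theta)e^{-\theta^2}$, and put

$$\lambda(\theta)=\inf_{t\ne\theta}\frac{f(t)-f(\theta)}{t-\theta}.$$

Almost surely $f'(\theta)>0$. The quotient is then positive and continuous in $t$, with limit $f'(\theta)$ at $\theta$ and limit $1$ at $\pm\infty$. So $\lambda(\theta)>0$.

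Let $\alpha$ equal $3$ or $\nu\lambda(\theta)$ with equal probabilities, where $\nu\sim U(0,1)$ is independent. Give the two brands the utilities

$$y-f(\theta)\qquad\text{and}\qquad\alpha\,(t-\theta).$$

Ties have probability zero. When $\alpha=3$, this is because $3\theta-f(\theta)$ is strictly increasing. In the other case, at most one value of $\nu$ gives a tie for each $\theta\ne t$.

If $y=f(t)$ and $\theta\ne t$, the quotient lies strictly between the two slopes, so the two types of consumer buy opposite brands. The first brand's share, conditional on $\theta$, is therefore $\frac12$.

If $y>f(t)$, this conditional share is at least $\frac12$. It equals one when $f(t)<f(\theta)<y$, since the first utility is then positive and the second negative. That event has positive probability, because $f'$ integrates to $y-f(t)$ over it. So the share exceeds $\frac12$. Symmetrically, it is below $\frac12$ if $y<f(t)$. ∎

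**Lemma 4.** *Let $\Gamma$ be a set of quality vectors defined by finitely many realizable constraints. Suppose that every coordinate takes all real values on $\Gamma$, and that differences between coordinates are bounded by $M$ on $\Gamma$. Then $\Gamma=\sigma^{-1}(s)$ for some linear model satisfying Assumption 2 and some positive $s$.*

*Proof.* Mix, with equal weights, the two-brand population of each constraint and a one-brand population for each brand $j$, with $\mathcal U_j(x)=x$. Call these one or two brands the consumer's *own* brands. If $j$ is her first own brand, give every brand $l$ that is not her own the utility $\mathcal U_l(x)=\mathcal U_j(x-M-\nu_l)$, with independent $\nu_l\sim U(0,1)$. This model is linear and satisfies Assumption 2.

On $\Gamma$, consumers buy only their own brands. Shares within each subpopulation are therefore constant on $\Gamma$, and the aggregate shares equal a positive vector $s$.

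Now let $\sigma(\delta)=s$. For each $j$, choose $\delta'\in\Gamma$ with $\delta'_j=\delta_j$. By Lemma 1, $C_j(\delta)=C_j(\delta')$ up to a null set. So within every subpopulation, every brand has the same share at $\delta$ as on $\Gamma$. Hence consumers buy only their own brands at $\delta$, and all the constraints hold. ∎

Let $K$ be a compact connected sublattice, viewed inside $\{\delta_0=0\}$. Attach a ray in direction $(1,\dots,1)$ to its greatest element and the opposite ray to its least element. The result, $\bar K$, is a closed sublattice whose slice at $\delta_0=0$ is $K$. Every coordinate takes all real values on $\bar K$, and differences between coordinates are bounded by some $D$.

For $j\ne k$ in $\mathcal J_0$, define

$$\phi_{jk}(x)=\max\{\delta_k:\ \delta\in\bar K,\ \delta_j\le x\}.$$

This function is nondecreasing and within $D$ of the identity. By compactness, the maximum is attained and the function is right-continuous. Moreover,

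$$\bar K=\{\delta:\ \delta_k\le\phi_{jk}(\delta_j)\ \text{for all } j\ne k\}.$$

Indeed, if $z$ satisfies these inequalities, then for all $j,k$, including $j=k$, there is an $x^{jk}\in\bar K$ with $x_j^{jk}\le z_j$ and $x_k^{jk}\ge z_k$. Formula (A.1) then returns $z$.

Fix $j\neq k$ and write $\phi=\phi_{jk}$. The completed graph $\{(x,y):\phi(x-)\le y\le\phi(x)\}$ meets each line $x+y=2t$ in one point $(f(t),g(t))$. The functions $f$ and $g$ are nondecreasing, sum to $2t$, and lie within $D$ of the identity. So they satisfy the conditions of Lemma 3, and they are onto.

Add three brands for this pair, with qualities $x,y,t$, and impose

$$x=f(t),\qquad y=g(t),\qquad x\le\delta_j,\qquad\delta_k\le y.\tag{A.2}$$

These constraints imply $\delta_k\le\phi(\delta_j)$. Conversely, if that inequality holds, they are solved by $(x,y)=(\delta_j,\phi(\delta_j))$. Let $\Gamma$ be defined by (A.2) for all $J(J+1)$ ordered pairs. It projects onto $\bar K$.

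It remains to check the hypotheses of Lemma 4. Differences are bounded on $\Gamma$, because $\delta_k-D\le x\le\delta_j$, $|x-y|\le D$ and $t=(x+y)/2$. Next, fix any $t$ and take points of $\bar K$ whose $j$-th coordinates increase strictly to $f(t)$. A limit point $\delta\in\bar K$ has $\delta_j=f(t)$ and $\delta_k\le\phi(f(t)-)\le g(t)$. So every value of $t$ occurs on $\Gamma$, and hence so does every value of $x$ and of $y$.

Lemma 4 now applies, and setting $\delta_0=0$ completes the proof. ∎

### A.4. Proof of Theorem 3

Since $L$ is connected, the slice $\{\delta\in\Lambda:\delta_j=t\}$ is nonempty for $t\in[\delta^{\min}_j,\delta_j^{\max}]$. It is a compact sublattice by A.2(a), so $\ell^j(t)$ exists. If $\delta\in\Lambda$ and $\delta_j\ge t$, then $\delta\wedge\ell^j(t)$ belongs to this slice. Therefore

$$\delta\in\Lambda,\ \ \delta_j\ge t\quad\Longrightarrow\quad\delta\ge\ell^j(t).\tag{A.3}$$

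This gives one inclusion in the formula for $L$. For the other, a vector satisfying the stated inequalities has $\delta_0=0$ and equals $\delta^{\min}\vee\bigvee_{j\neq0}\ell^j(\delta_j)$, which lies in $\Lambda$.

Call a set of nodes *closed* if no arc leaves it. For $\delta\in L$, the set $S(\delta)=\{(j,r):\delta_j\ge t_{jr}\}$ is closed by (A.3).

Conversely, let $S$ be closed. Applying (A.3) to $\delta^{\max}$ gives $\ell^j_0(t_{jr})\le0$, so $\delta^S\in L$. Clearly $S\subseteq S(\delta^S)$. If $\delta^S_k\ge t_{kq}$, then, since $t_{kq}>\delta_k^{\min}$, some node of $S$ has an arc to $(k,q)$. Hence $S(\delta^S)=S$.

Finally, every $\delta\in L$ satisfies

$$\omega\cdot\delta=\omega\cdot\delta^{\min}+\eta\,\mathrm{weight}(S(\delta))+\sum_{j\neq0}\omega_je_j(\delta),\qquad e_j(\delta)\in[0,\eta).$$

The algorithm maximizes the middle term, and the last term varies over $L$ by at most $\eta\|\omega\|_1$. ∎

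### A.5. Proof of Theorem 4

**Additive models.** In each segment, list the brands as $j_0,\dots,j_J$ in decreasing order of price. At any $\delta$, choices are described by cutoffs $0=\nu_{g,0}\le\dots\le\nu_{g,J+1}=1$, with $j_i$ bought on $(\nu_{g,i},\nu_{g,i+1})$. Shares are linear in the cutoffs. Among cutoffs that give shares $s$, maximize

$$\sum_{g,i}\int_{\nu_{g,i}}^{\nu_{g,i+1}}(\beta_{gj_i}-\nu p_{gj_i})\,d\nu .$$

For $1\le i\le J$, the coefficient of $\nu_{g,i}^2$ is $(p_{gj_i}-p_{gj_{i-1}})/2<0$. This is a strictly concave rational quadratic program, so its unique maximizer can be found exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980).

In an additive model, utility summed over segments equals this objective plus a term depending only on $\delta$ and $s$. The choices at any $\delta\in L$ therefore coincide with the maximizer. So $L$ consists of the normalized $\delta$ at which each brand with a nondegenerate interval is optimal at both ends of that interval. These are linear inequalities, and linear programming answers both questions.

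**Membership in NP and coNP.** For a general segment model, guess which intervals are degenerate. Require every other brand to be optimal at both ends of its interval, and require the shares to equal $s$. These conditions are linear in $\delta$ and the cutoffs, and $L$ is the union of the projections of the resulting polyhedra. One guess and a linear program certify a positive answer to Ranking. Two guesses certify a negative answer to Difference.

**Hardness.** We reduce from Partition, which is NP-complete (Karp, 1972). Given positive integers $w_1,\dots,w_n$, it asks whether $\sum_r\pm w_r=0$ for some choice of signs.

*Step 1: folding.* Put $W=\sum_rw_r$ and $R=3^nW$. For $r\le n$ let

$$d^1_r=3^{n-r}W,\qquad d_r^2=d^1_r+w_r,$$

and let $d^1_{n+1}=d^2_{n+1}=\frac14$. For $i=1,2$, the set $Z^i=\{\sum_{r\le n}\pm d_r^i\}$ consists of integers in $[-R+1,R-1]$. Different sign patterns give elements of $Z^1$ at least $2W$ apart, while $|\sum_r\pm w_r|\le W$. So $Z^1$ and $Z^2$ intersect exactly when Partition has a solution.

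For $z\in[-R,R]$, define $z_0^i=z$ and $z_r^i=|z_{r-1}^i|-d_r^i$ for $r\le n+1$. We claim that $|z_n^i|=\operatorname{dist}(z,Z^i)$. Drop the index $i$ and let $Z_r=\{\sum_{r<q\le n}\pm d_q\}$, so that $Z_0=Z$ and $Z_n=\{0\}$. Since $d_r\ge\sum_{r<q\le n}d_q$, the set $d_r+Z_r$ is nonnegative. The set $Z_{r-1}$ is the union of this set and its reflection. Thus $\operatorname{dist}(z_{r-1},Z_{r-1})=\operatorname{dist}(z_r,Z_r)$, which proves the claim.

Rescale by setting

$$v^i_r=\frac{z_r^i}{2^{r}\cdot8R},\qquad c_r^i=\frac{d_r^i}{2^r\cdot8R},\qquad t=\frac{\kappa+4}{\kappa-1}\,v_0,\qquad T=\frac{\kappa+4}{8(\kappa-1)},$$

where $v_0=v_0^1=v_0^2$. Then $t$ ranges over $[-T,T]$, and

$$v_r^i=\tfrac12|v_{r-1}^i|-c_r^i,\qquad 0<c_r^i\le\tfrac18,\qquad |v_r^i|\le\tfrac18.\tag{A.4}$$

*Step 2: the market.* The brands are $0$, a hub $h$, a pair $X_0,Y_0$, and pairs $X_r^i,Y_r^i$ for $i=1,2$ and $1\le r\le n+1$. Both chains start at $X_0,Y_0$. Define a curve $\gamma(t)$, for $|t|\le T$, by

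$$\gamma_0=0,\qquad\gamma_h=t,\qquad\gamma_{X_r^i}=t+v_r^i,\qquad\gamma_{Y_r^i}=t-v_r^i\qquad(0\le r\le n+1).$$

Write $[j,k;c]$ for a segment with utility $\delta_j-c-\nu$ for brand $j$ and $\delta_k$ for brand $k$. Each other brand $l$ has utility $\delta_l-(2T+3)-p_l\nu$, with distinct integer prices $p_l\ge2$. If $\|\delta\|_\infty\le T+1$, those other brands are worse than $k$ by at least one. The fraction buying $j$ is then the *index* $\delta_j-\delta_k-c$, truncated to $[0,1]$.

We measure demand in units of one segment. The market consists of the following segments, where the index $i$ is suppressed.

- **Links.** For each chain and each $r\ge1$, two copies of each of
$$[X_{r-1},X_r;c_r],\quad[Y_r,Y_{r-1};c_r],\quad[Y_{r-1},X_r;c_r],\quad[Y_r,X_{r-1};c_r].$$
- **Spokes.** One copy of $[j,h;-\frac12]$ for each $X$- or $Y$-brand $j$, and a second copy if $j$ is at level $n+1$.
- **Anchors.** $[h,0;T]$ and $[0,h;T]$.
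- **Driver.** $[Y_0,X_0;-\frac12]$, with $\delta_{Y_0}$ multiplied by $\kappa$.

This is an almost additive model of polynomial size.

*Step 3: demand is constant on $\gamma$.* By (A.4), the first two kinds of link have truncated index $\frac12\max(v_{r-1},0)$, and the last two have $\frac12\max(-v_{r-1},0)$. So the eight links at level $r$ contribute the following demands.

| $X_{r-1}$ | $Y_{r-1}$ | $X_r$ | $Y_r$ |
|---|---|---|---|
| $2+v_{r-1}$ | $2-v_{r-1}$ | $4-\lvert v_{r-1}\rvert$ | $\lvert v_{r-1}\rvert$ |

A pair of spokes gives $\frac12+v_r$ to $X_r$, $\frac12-v_r$ to $Y_r$, and $1$ to the hub. The anchors give $1$ to the hub and $1$ to brand $0$. The driver has index

$$\tfrac12+(\kappa-1)t-(\kappa+1)v_0=\tfrac12+3v_0\in[\tfrac18,\tfrac78].$$

Adding these and using (A.4), the demands for $(X_r,Y_r)$ are:

- $(5,5)$ if $r=0$;
- $(\frac{13}2-2c_r,\ \frac52+2c_r)$ if $1\le r\le n$;
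- $(5-2c_r,\ 1+2c_r)$ if $r=n+1$.

All demands are positive, rational and independent of $t$. Let $s$ be the corresponding shares.

*Step 4: $L$ is the curve.* Let $\delta'$ be a point of the curve at which an additive segment $[j,k;c]$ has index $x\in[0,1)$. We claim that every $\delta\in L$ satisfies

$$\delta_j>\delta_j'\ \Rightarrow\ \delta_k>\delta_k',\qquad\qquad\delta_k<\delta_k'\ \Rightarrow\ \delta_j<\delta_j'.\tag{A.5}$$

Consumers of this segment with $\nu$ slightly above $x$ buy $k$ at $\delta'$, and $j$ is their second choice by an arbitrarily small margin. Use the notation of Lemma 1. If the first implication failed, a positive mass of them would get more from $j$ at $\delta$ than from any brand outside $B^+$. They would enter $C_{B^+}$. If the second failed, a positive mass would prefer $j\notin B^-$ at $\delta$ to every brand in $B^-$. They would leave $C_{B^-}$. Both outcomes contradict Lemma 1.

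If $x\in(0,1)$, consumers with $\nu$ slightly below $x$ give (A.5) with $j$ and $k$ exchanged. In that case $\delta_k=\delta'_k$ implies $\delta_j=\delta_j'$.

Applying (A.5) to the anchors at $\gamma(T)$ and $\gamma(-T)$ shows that $|\delta_h|\le T$ on $L$. The spokes at $\gamma(\delta_h)$ have index in $(0,1)$, so $\delta=\gamma(\delta_h)$. Hence $L=\gamma([-T,T])$, with $\delta^{\min}=\gamma(-T)$ and $\delta^{\max}=\gamma(T)$.

*Step 5: Ranking.* Let brand 1 be $Y^1_{n+1}$ and brand 2 be $X^2_{n+1}$. With $\zeta=2^{-n-2}/(8R)$,

$$\gamma_1-\gamma_2=\zeta\,\big(1-2\operatorname{dist}(z,Z^1)-2\operatorname{dist}(z,Z^2)\big).\tag{A.6}$$

If Partition has a solution, the maximum is $\zeta$. Otherwise the two sets of integers are disjoint, and the maximum is at most $-\zeta$. In both cases the value at $t=\pm T$ is at most $-\zeta$. This proves that Ranking is NP-hard. Since $\log(1/\zeta)$ is polynomial in the input length, it also proves the claim about approximation.

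*Step 6: Difference.* Add a brand 3 and the segments $[3,2;-\frac12]$ and $[1,3;0]$. Raise the target demand of brand 2 by $\frac12$, and give brand 3 the target $\frac32$. Let $L^+$ be the new identified set, and extend $\gamma$ by $\gamma_3=\gamma_2$.

We have $\gamma(t)\in L^+$ whenever $\gamma_1(t)\le\gamma_2(t)$, in particular for $t=\pm T$. By the argument of Step 4, $|\delta_h|\le T$ on $L^+$, and each such $\gamma(t)$ is the only point of $L^+$ with $\delta_h=t$. So the lattice bounds are again $\gamma(\pm T)$. If Partition has no solution, then $L^+$ is the whole curve and $\delta_3-\delta_2$ vanishes on it.

If Partition has a solution, choose $t$ with $\gamma_1(t)>\gamma_2(t)$. By Lemma 2, some $\delta\in L^+$ has $\delta_h=t$. It lies between the bounds, so $\|\delta\|_\infty\le T+1$.

Suppose $\delta_3=\delta_2$. The first new segment then splits evenly, so the second must buy only brand 3, which requires $\delta_1\le\delta_2$. The old segments must then generate the old demands. By Step 4, $\delta$ agrees with $\gamma(t)$ on the old brands, contradicting $\gamma_1(t)>\gamma_2(t)$.

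Hence $\delta_3-\delta_2$ is nonzero at $\delta$ and zero at the bounds. Relabeling the brands shows that Difference is coNP-hard. ∎

**Remark A.1.** Take $W=1$ and $d_r^1=d_r^2=3^{n-r}$ for $r\le n$. The market of Step 2 has $4n+8$ brands. The set $Z^1=Z^2$ has $2^n$ points spaced at least $2$ apart, so (A.6) changes sign $2^{n+1}$ times.

### A.6. Proof of Theorem 5

Take the market of Step 2 and delete brand $0$ and the anchors. The hub now serves as the reference brand. Demand is still constant along $\gamma$; let $s$ be the corresponding shares. Write $G$ for the number of segments and $H$ for the number of brands.

Let $\gamma^\pm(t)$ be obtained from $\gamma(t)$ by adding $\pm\zeta/4$ to every coordinate except that of the hub. This leaves the links unchanged. Each spoke changes the demand of its brand by $\pm\zeta/4$, and the driver transfers $\pm(\kappa-1)\zeta/4$ from $X_0$ to $Y_0$. So the demand of every brand other than the hub exceeds its target at $\gamma^+(t)$, and falls short of it at $\gamma^-(t)$, by at least $(2-\kappa)\zeta/4$.

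Now add the logit errors. A consumer's choice can change only if two of her original utilities, for brands $j$ and $k$, differ by at most $\tau|\xi_j-\xi_k|$. Prices within a segment differ by at least one, and $\mathbb E|\xi_j-\xi_k|=2\log2<2$. This event therefore has probability at most $4\tau$ for each pair, and each demand changes by at most $2\tau GH^2$. Choose

$$\tau=\frac{(2-\kappa)\zeta}{16\,GH^2},$$

a rational number of polynomial length. The excess demands at $\gamma^\pm(t)$ keep their signs.

By Lemma 2, for each $t\in[-T,T]$ there is a solution $\delta(t)$ between $\gamma^-(t)$ and $\gamma^+(t)$. It is the only solution with $\delta_h=t$. Indeed, the meet and join of two such solutions are solutions, and the hub's share is now strictly decreasing in every other coordinate.

Thus $\delta_1(t)-\delta_2(t)$ is within $\zeta/2$ of (A.6). It is negative at $t=\pm T$, and it is positive for some $t\in[-T,T]$ exactly when Partition has a solution. ∎
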